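# Generalized Linear Models in Distributed Environments: Sharp Thresholds for Subset Selection, Even When Most Machines Lie

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of size $N$ from a sparse generalized linear model is spread over $m$ machines, and $s$ of the $p$ predictors are to be selected without losing an active one. Lin et al. guarantee this when all machines are honest and the smallest nonzero coefficient is at least of order $\sqrt{s\log p/N}$. We remove the factor $s$, find the optimal leading constant, and allow an adversary who has seen all the data to control a fraction $\alpha$ of the machines. Exact recovery of the active set has a sharp threshold governed by a total variation radius $2\alpha$, and it needs an honest majority. Our main result is that, with many machines and a selected set of larger order than the active set, the sharp threshold is governed by the radius $\alpha$ instead. Selection then succeeds for every fixed $\alpha<1$. The algorithms need no initial value, allow a different correlated design on each machine, and send $2p$ numbers per machine in each round.

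**Key words and phrases:** Byzantine machines, Distributed statistical learning, Generalized linear models, Sharp threshold, Subset selection.

## 1. Introduction

### 1.1 Literature Review

When several institutions fit one sparse model without pooling their records, the coordinating server sees only their messages. It must find weak effects that no single site can detect, and it cannot check that a message was computed from real data. We ask how strong an effect must be to survive variable selection in this situation.

#### 1.1.1 Distributed subset selection with honest machines

Debiased local Lasso estimators can be averaged in one round if the number of machines is limited (Lee et al. 2017; Battey et al. 2018). Iterating a surrogate likelihood relaxes that limit (Jordan et al. 2019). Lan et al. (2024) combined the surrogate likelihood with best-subset selection in linear regression.

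Lin et al. (in press) carried this approach to generalized linear models (GLMs), for which a centralized splicing algorithm was given by Zhu et al. (2023). Their Theorem 1 concerns a selected set of prescribed size $s$, at least the true sparsity. It bounds the probability of missing an active variable by terms of order $\exp\{\log p-cN\beta_{\min}^2/s\}$, where $\beta_{\min}$ is the smallest nonzero coefficient in absolute value. The bound is informative only if $\beta_{\min}^2\gtrsim s\log p/N$. By comparison, the exact recovery threshold in the centralized Gaussian sequence model is $\sqrt{2\log p}+\sqrt{2\log s}$ standard errors (Butucea et al. 2018).

#### 1.1.2 Byzantine machines and robust tests

A machine is Byzantine if it can send arbitrary messages. With $n$ observations per machine, Yin et al. (2018) showed that a Byzantine fraction $\alpha$ costs order $\alpha/\sqrt n$ in estimation. Median aggregation adds a skewness term of order $1/n$; see also Minsker & Strawn (2017).

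For sparse models, Tu et al. (2023) proved support recovery. Wang, Zhang & Li (2026) obtained $\ell_2$ rates whose Byzantine part is $\sqrt s(\alpha/\sqrt n+1/n)$ or $\alpha\sqrt{s\log p/n}$. Wang, Sun, Li & Li (2026) and Wu & Shi (2026) studied support recovery in softmax and composite quantile regression. These results give orders of magnitude and rely on an honest majority.

Clipped likelihood ratio tests are due to Huber (1965). Testing with both Kullback–Leibler and total variation constraints is treated by Gül & Zoubir (2017) and Managoli et al. (2025), among others. Charikar et al. (2017) showed that returning a list of answers can overcome a dishonest majority, and Diakonikolas et al. (2016) used iterative filtering to remove outliers.

### 1.2 Proposal and Contributions

Our contributions are as follows.

1. For selection with a prescribed size, the setting of Theorem 1 of Lin et al., we find the sharp signal threshold for every Byzantine fraction bounded away from one. The result assumes that $m$ is large compared with $\log p$, and that $s$ is large compared with the sparsity and $\log m$.
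2. For exact recovery we find the sharp threshold for every fraction bounded away from one half, with few or many machines. When all machines are honest, this removes the factor $s$ from the signal condition and gives the optimal constant.
3. We show that local GLM statistics can be made Gaussian up to an error that is negligible on the scale of the pooled sample, even when $m$ is far larger than $n$.

The variational form of the threshold is familiar from robust testing, and we claim no novelty for it. The new points are the reduction of GLMs to that form and the exact halving of the radius when spare variables may be selected.

### 1.3 Organization and Notation

Section 2 gives the algorithms, Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the Supplementary Materials that follow.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $P_\theta=\mathcal N(\theta,1)$, and $G$ for a standard normal variable. KL is Kullback–Leibler divergence, and TV is total variation distance, with values in $[0,1]$. For a finite collection of numbers, KS is the supremum distance between its empirical distribution function and $\Phi$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. Positive constants $c,C$ may change between lines and do not depend on $n,m,p$ or the sparsity. The relation $\sim$ means that the ratio tends to one.

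## 2. Methodology and Algorithm

### 2.1 Problem Setup and Algorithm Framework

Each of $m$ machines holds $n$ observations $(x_i,y_i)$, and $N=mn$. The conditional density of $y$ is $\exp\{yx^\top\beta^*-b(x^\top\beta^*)+c(y)\}$, with $b$ and $c(\cdot)$ known. The active set $\mathcal A^*=\operatorname{supp}(\beta^*)$ has at most $s_0$ elements, where $s_0$ is a known bound. Put
$$
I_k=\mathbb E_k\{b''(x^\top\beta^*)xx^\top\},\qquad \nu=\max_{k,j}(I_k^{-1})_{jj},\qquad \beta_{\min}=\min_{j\in\mathcal A^*}|\beta_j^*|,
$$
where $\mathbb E_k$ refers to the design on machine $k$.

An adversary sees $\beta^*$, all the data and all random numbers. It then chooses a set $\mathcal B$ of at most $q$ machines and controls their messages. The server is honest, holds no data, and knows $\alpha=q/m$. Define
$$
L=\log(pN),\qquad \rho=\frac{s_0L+L^{5/2}}{\sqrt n},\qquad \eta=\rho^{1/4}.
$$
Let $\mathcal J$ be a known closed interval, possibly $\mathbb R$, that contains $x^\top\beta^*$ almost surely, and let $\pi$ be the projection onto $\mathcal J$. Let $\bar b$ be the twice continuously differentiable function that equals $b$ on $\mathcal J$ and has $\bar b''=b''\circ\pi$.

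The method has two stages. In Stage 1, each machine produces one nearly Gaussian report for each predictor. In Stage 2, the server selects variables from these reports. We describe Stage 1 on one machine and omit its index $k$.

The machine uses $n_0=\lceil\eta n\rceil$ observations to compute a Lasso estimate
$$
\tilde\beta\in\arg\min_\beta\ \frac1{n_0}\sum_i\{\bar b(x_i^\top\beta)-y_ix_i^\top\beta\}+C_0\sqrt{L/n_0}\,\|\beta\|_1,
$$
where $C_0$ is a sufficiently large constant. From now on, sums over $i$ run over the other $n_1=n-n_0$ observations, whose design matrix is $X$. Set
$$
\hat\Sigma=\frac{X^\top X}{n_1},\qquad H=\frac1{n_1}\sum_i\bar b''(x_i^\top\tilde\beta)x_ix_i^\top,\qquad \mu=C_0\sqrt{L/n}.
$$
The machine solves the following convex program in $W=(w_1,\dots,w_p)$ and a symmetric matrix $E$:
$$
\begin{aligned}
\text{minimize }\ &\max_j w_j^\top Hw_j\\
\text{subject to }\ &\|HW-\mathrm{Id}\|_{\max}\le\mu,\quad \|XW\|_{\max}\le C_0\sqrt L,\\
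&W^\top\hat\Sigma W\preceq C_0\,\mathrm{Id}+E,\quad\|E\|_{\max}\le\mu.
\end{aligned}\tag{2.1}
$$
It sets $\sigma_j^2=w_j^\top Hw_j/(1-\eta^2)$ and $\omega_{ij}=x_i^\top w_j/(\sigma_j\sqrt{n_1})$. It also draws independent standard normal variables $\xi_1,\dots,\xi_p$, which it reuses in every round.

Given a vector $\beta$, put $\vartheta_i=\pi(x_i^\top\beta)$ and $\varsigma_j(\beta)=\{1-\sum_i\omega_{ij}^2b''(\vartheta_i)\}^{1/2}$. Let $F_{j,\beta}$ be the distribution function of
$$
\sum_i\omega_{ij}\{y_i'-b'(\vartheta_i)\}+\varsigma_j(\beta)G,\tag{2.2}
$$
where the $y_i'$ are independent responses with natural parameters $\vartheta_i$, independent of $G$. Define $h_{j,\beta}(z)=\Phi^{-1}\{F_{j,\beta}(z)\}-z$ for $|z|\le R:=4\sqrt L$, and extend it continuously by constants. The reports at $\beta$ are
$$
U_j(\beta)=\frac{\sqrt{n_1}\,\beta_j}{\sigma_j}+S_j+h_{j,\beta}(S_j),\qquad V_j(\beta)=\frac{\sigma_jU_j(\beta)}{\sqrt{n_1}},
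$$
where $S_j=\sum_i\omega_{ij}\{y_i-\bar b'(x_i^\top\beta)\}+\varsigma_j(\beta)\xi_j$. Any undefined or missing report is taken to be zero.

**Algorithm 1** (Gaussian reports).

1. Set $T=0$ if $\alpha\ge1/4$, and $T=\lceil\log m/\log(1/\eta)\rceil$ otherwise.
2. Each machine sends $U$ and $V$, evaluated at its own $\tilde\beta$.
3. Repeat $T$ times. The server takes the coordinatewise median of the latest vectors $V$, keeps its $s_0$ largest entries in absolute value, and broadcasts the result $\beta$. Each machine returns $U(\beta)$ and $V(\beta)$.

*Output:* the last reports $U_{kj}$, for $k\le m$ and $j\le p$.

**Remark 1.** Program (2.1) is the debiasing program of Javanmard & Montanari (2014), with an added semidefinite constraint that limits the dependence between coordinates. The map $\Phi^{-1}\circ F_{j,\beta}$ is a form of prepivoting (Beran 1987). It can be evaluated by one-dimensional Fourier inversion. No step searches over subsets of predictors or machines.

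### 2.2 Selection with a Given Support Size

For $0\le a<1$, $u>0$ and $v\ge0$, let $\Theta(a,u,v)$ be the supremum of the $\theta\ge0$ for which there are probability laws $Q_0,Q_1$ on $\mathbb R$ with
$$
\mathrm{KL}(Q_0\|P_0)\le u,\qquad \mathrm{KL}(Q_1\|P_\theta)\le v,\qquad \mathrm{TV}(Q_0,Q_1)\le a.\tag{2.3}
$$

**Lemma 1.** *Let $a$ be bounded away from one, let $v/u$ be bounded, and put $r=\sqrt{2u}+\sqrt{2v}$.*

1. *$\Theta(a,u,v)\asymp a+\sqrt u$.*
2. *If $a/\sqrt u\to0$, then $\Theta\sim r/\sqrt{1-a}$. If $a/\sqrt u\to\infty$, then $\Theta\sim2\Phi^{-1}\{(1+a)/2\}$.*
3. *If $|a'-a|=o(\min\{1,a+\sqrt u\})$ and $|u'-u|+|v'-v|=o(u)$, then $\Theta(a',u',v')\sim\Theta(a,u,v)$.*

A *ramp* is a function $f(z)=\min\{1,\max\{0,c_1z+c_2\}\}$ with $c_1>0$.

**Lemma 2.** *If $u,v>0$ and $\theta>\Theta(a,u,v)$, there are a ramp $f$ and $\lambda_0,\lambda_1>0$ such that $\tau_1-\tau_0>a$, where*
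$$
\tau_0=\frac{u+\log\mathbb Ee^{\lambda_0f(G)}}{\lambda_0},\qquad \tau_1=-\frac{v+\log\mathbb Ee^{-\lambda_1f(\theta+G)}}{\lambda_1}.
$$

Fix a tolerance $\varepsilon\in(0,1)$. The following calibration uses no data. Given $a$ and $p'$, set
$$
u=\frac{\log p'}m,\qquad v=\frac{\log s_0}m,\qquad \kappa=\min\{1,a+\sqrt u\},\qquad \Theta=\Theta(a,u,v),\qquad \theta=(1+\varepsilon/2)\Theta.
$$
By Lemma 1(3), there is a constant $\delta>0$ with $\theta>\Theta(a+2\delta\kappa,(1+\delta)u,v+\delta u)$. Apply Lemma 2 to this enlarged triple to obtain $f,\tau_0,\tau_1$ with
$$
\tau_1-\tau_0>a+2\delta\kappa,\tag{2.4}
$$
and put $\psi(z)=f(z-\varepsilon\Theta/8)$.

**Algorithm 2** (Selection of $s$ variables).

1. Run Algorithm 1. Calibrate with $a=\alpha$ and $p'=p/s$, and put $\gamma=\delta/8$.
2. For each sign $\pm$ separately, start from $\mathcal M=\{1,\dots,m\}$ and repeat the following steps.
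   - Compute $\mathcal C_\pm=\{j:\sum_{k\in\mathcal M}\psi(\pm U_{kj})>m(\tau_0+\delta\kappa)\}$. Stop if $|\mathcal C_\pm|\le s/2$.
   - Remove from $\mathcal M$ every $k$ with $\mathrm{KS}(U_{kj}:j\in\mathcal C_\pm)>\gamma$. If there is none, set $\mathcal C_\pm=\emptyset$ and stop.

*Output:* any set $\hat{\mathcal A}$ of size $s$ containing $\mathcal C_+\cup\mathcal C_-$.

**Remark 2.** The cutoff allows for an adversary that suppresses an active variable, but makes no allowance for one that promotes an inactive variable. Promoting a few is harmless, because the output has spare places. Promoting many makes the reports of the responsible machines visibly non-Gaussian, and those machines are removed.

### 2.3 Adaptive Selection

When the goal is $\mathcal A^*$ itself, the cutoff must allow for both attacks.

**Algorithm 3** (Exact recovery). Run Algorithm 1, calibrate with $a=2\alpha$ and $p'=p$, and output
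$$
\hat{\mathcal A}=\Big\{j:\ \max_\pm\frac1m\sum_{k=1}^m\psi(\pm U_{kj})>\tau_0+\alpha\Big\}.
$$
The algorithm uses the bound $s_0$, but not $|\mathcal A^*|$, $\beta_{\min}$ or $\nu$.

## 3. Theoretical Properties

The exponential family, the interval $\mathcal J$ and a constant $K\ge2$ are fixed. We use three conditions.

- **(A1)** The function $b$ is finite, and $0<b''\le K$, at all points within distance one of $\mathcal J$.
- **(A2)** The observations are independent, and identically distributed within each machine. We have $\|\beta^*\|_2\le K$. For every $k$ and unit vector $z$, $\mathbb E_k\exp\{(x^\top z)^2/K^2\}\le2$ and $\mathbb E_k(x^\top z)^2\ge1/K$.
- **(A3)** $p\to\infty$, $1\le s_0\le p/2$ and $\rho\to0$.

Condition (A1) holds with $\mathcal J=\mathbb R$ for linear and logistic regression. It holds for Poisson regression when the linear predictor is bounded above. The number of machines enters (A3) only through its logarithm.

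Define the two thresholds
$$
\beta_{\rm sel}=\sqrt{\frac\nu n}\;\Theta\Big(\alpha,\frac{\log(p/s)}m,\frac{\log s_0}m\Big),\qquad
\beta_{\rm ex}=\sqrt{\frac\nu n}\;\Theta\Big(2\alpha,\frac{\log p}m,\frac{\log s_0}m\Big).
$$

**Theorem 1.** *Assume (A1)–(A3), with $\alpha$ bounded away from one. Suppose that $m/\log p\to\infty$, $s/(s_0+\log m)\to\infty$, and $s\le p^{1-c}$ for a constant $c>0$. If $\beta_{\min}\ge(1+\varepsilon)\beta_{\rm sel}$, then the $s$ variables selected by Algorithm 2 satisfy*
$$
\mathbb P(\mathcal A^*\subseteq\hat{\mathcal A})\to1,
$$
*uniformly over adversaries.*

This is the containment conclusion of Theorem 1 of Lin et al. The required signal is of order $\sqrt{\log p/N}+\alpha/\sqrt n$, and most machines may be dishonest.

**Theorem 2.** *Assume (A1)–(A3), with $\alpha\le\alpha_0$ for a constant $\alpha_0<1/2$. If $\beta_{\min}\ge(1+\varepsilon)\beta_{\rm ex}$, then the output of Algorithm 3 satisfies $\mathbb P(\hat{\mathcal A}=\mathcal A^*)\to1$, uniformly over adversaries.*

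Here $m$ may be bounded. Padding the output gives containment for every $s\ge s_0$, so Theorem 2 also covers the small values of $s$ and $m$ that Theorem 1 excludes.

**Theorem 3.** *Assume (A1) with $\mathcal J=\mathbb R$, and (A3). Consider any procedure, with no limit on communication or computation.*

1. *Let $\alpha$ be bounded away from one, let $s_0\le s\le p^{1-c}$, and suppose $|\hat{\mathcal A}|\le s$. There are models satisfying (A2), with $|\mathcal A^*|\le s_0$ and $\beta_{\min}\ge(1-\varepsilon)\beta_{\rm sel}$, and adversaries, for which $\mathbb P(\mathcal A^*\subseteq\hat{\mathcal A})\to0$.*
2. *Let $\alpha\le\alpha_0<1/2$. There are models satisfying (A2), with $|\mathcal A^*|\le s_0$ and $\beta_{\min}\ge(1-\varepsilon)\beta_{\rm ex}$, and adversaries, for which $\limsup\mathbb P(\hat{\mathcal A}=\mathcal A^*)\le1/2$.*

Both thresholds are therefore minimax sharp, with the design law treated as unknown. Lemma 1(2) makes them explicit on either side of $q\asymp\sqrt{m\log p}$.

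**Corollary 1.** *In the settings of Theorems 1 and 2, respectively, if $q=o(\sqrt{m\log p})$, then*
$$
\beta_{\rm sel}\sim\sqrt{\frac{\nu}{N}}\Big\{\sqrt{2\log(p/s)}+\sqrt{2\log s_0}\Big\},\qquad
\beta_{\rm ex}\sim\sqrt{\frac{\nu}{n(m-2q)}}\Big\{\sqrt{2\log p}+\sqrt{2\log s_0}\Big\}.
$$
*If $q/\sqrt{m\log p}\to\infty$, then*
$$
\beta_{\rm sel}\sim2\Phi^{-1}\Big(\frac12+\frac\alpha2\Big)\sqrt{\frac\nu n},\qquad
\beta_{\rm ex}\sim2\Phi^{-1}\Big(\frac12+\alpha\Big)\sqrt{\frac\nu n}.
$$

For example, with many machines and $\alpha=0.4$, exact recovery needs $2.56$ local standard errors, while containment needs $1.05$. With $\alpha=0.9$, containment needs $3.29$.

The upper bounds rest on the following representation. Let $\mathcal F$ be generated by all covariates and by the subsamples used for the local Lasso estimates.

**Theorem 4.** *Assume (A1)–(A3). On an event in $\mathcal F$ of probability tending to one, $\max_{k,j}\sigma_{kj}^2\le\{1+o(1)\}\nu$, and there are variables $G_{kj}$, not depending on the adversary, with the following properties. Given $\mathcal F$, each $G_{kj}$ is exactly standard normal, and the rows $(G_{kj})_{j\le p}$ are independent. With probability tending to one, whatever the adversary does,*
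$$
\max_{k\notin\mathcal B}\max_j\Big|U_{kj}-\frac{\sqrt{n_1}\,\beta_j^*}{\sigma_{kj}}-G_{kj}\Big|\le C\eta\Big(\alpha+\sqrt{\frac{\log p}m}\Big).
$$

An ordinary normal approximation leaves an error of order $n^{-1/2}$ that does not shrink as machines are added. No such term appears here, and so no condition like $m=o(\sqrt N)$ is needed.

## 4. Discussion

With honest machines, the signal needed for distributed subset selection in a GLM is that of the Gaussian sequence model. With Byzantine machines, containment and exact recovery become different problems: spare places in the selected set halve the effective contamination. Algorithm 1 uses one round when $\alpha\ge1/4$. It uses a bounded number of rounds whenever $m$ is polynomial in $n$ and $\rho\le n^{-c}$.

The results have several limits.

- They require $n\gg s_0^2L^2+L^5$ and a random sub-Gaussian design. These conditions replace the good initial value assumed by Lin et al., and we do not claim that they follow from that paper's assumptions.
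- The transformation of the reports uses a correctly specified family with known dispersion.
- The lower bounds assume that $b''$ is bounded on $\mathbb R$. For Poisson regression, only the upper bounds are proved.
- The sharp containment threshold is not determined when $m=O(\log p)$ or $s=O(s_0+\log m)$.

## Supplementary Materials

We use the standard concentration, symmetrization and contraction inequalities in Boucheron et al. (2013), and two Gaussian facts (Bakry et al. 2014).

- If $g$ is 1-Lipschitz, then $|\int g\,dQ-\int g\,dP_\theta|\le\{2\,\mathrm{KL}(Q\|P_\theta)\}^{1/2}$.
- For $\varrho\in[0,1]$, let $O_\varrho Q$ be the law of $\varrho Z+\sqrt{1-\varrho^2}\,G$, where $Z\sim Q$ is independent of $G$. Then $\mathrm{KL}(O_\varrho Q\|P_0)\le\varrho^2\,\mathrm{KL}(Q\|P_0)$.

### S1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Call $\theta$ feasible if (2.3) has a solution. The map $O_\varrho$ sends $P_\theta$ to $P_{\varrho\theta}$ and increases neither KL nor TV. Hence every $\theta\in[0,\Theta)$ is feasible.

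For lower bounds, use the pair $(P_0,P_\theta)$, and the pair $Q_0=(1-a)P_t+aP_0$, $Q_1=(1-a)P_t+aP_\theta$ with $t=\sqrt{2u/(1-a)}$. Convexity of KL gives
$$
\Theta\ge\max\big[2\Phi^{-1}\{(1+a)/2\},\ r/\sqrt{1-a}\,\big].\tag{S.1}
$$

Conversely, every feasible $\theta$ satisfies, for all $t>0$,
$$
\theta\{2\Phi(t)-1-a\}\le r+2at,\qquad \theta\le\frac{r+3}{\sqrt{1-a}},\qquad 2\Phi(\theta/2)-1\le a+\frac r2.\tag{S.2}
$$
For the first bound, let $g$ be the projection onto $[-t,\theta+t]$. Its means under $P_\theta$ and $P_0$ differ by at least $\theta\{2\Phi(t)-1\}$. Its means under $Q_1$ and $Q_0$ differ by at most $a(\theta+2t)$. The first Gaussian fact bounds the remaining two differences by $r$ in total.

For the second, write $\min(Q_0,Q_1)=wQ$, where $Q$ is a probability law and $w\ge1-a$. Then $Q_0=wQ+(1-w)Q'$ for some law $Q'$. The average divergence of the two components from $P_0$ exceeds that of the mixture by at most $\log2$. Thus $w\,\mathrm{KL}(Q\|P_0)\le u+\log2$, and likewise $w\,\mathrm{KL}(Q\|P_\theta)\le v+\log 2$. Apply the first Gaussian fact twice to the mean of $Q$. The third bound is Pinsker's inequality.

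Part (1) follows from (S.1) and the first bound in (S.2), with $t$ a large constant. For part (2), suppose that $a/\sqrt u\to0$. Along subsequences, either $a\to0$ or $u\to\infty$. In the former case use the first bound with $t\to\infty$ slowly, and in the latter use the second. If $a/\sqrt u\to\infty$, use the third.

For part (3), pass to a subsequence on which $a/\sqrt u$ converges in $[0,\infty]$. Part (2) settles the limits $0$ and $\infty$. Otherwise $a\asymp\sqrt u$, and every feasible $\theta$ is $O(\sqrt u)$. Modify a feasible pair in three steps.

1. If $v'<v$, mix $Q_1$ with $P_\theta$, giving $P_\theta$ the weight $1-v'/v$. Its divergence becomes at most $v'$. By Pinsker's inequality it moves by at most $\sqrt{v-v'}=o(a)$ in TV.
2. Mix both laws with $P_\theta$, with a weight $o(1)$ that brings their TV distance down to at most $a'$. The first divergence is now at most $u+o(\theta^2)=\{1+o(1)\}u'$.
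3. Apply $O_\varrho$ to both laws, with $\varrho=1-o(1)$ chosen to make the first divergence at most $u'$.

Then $\varrho\theta$ is feasible for $(a',u',v')$. Exchanging the two triples completes the proof. ∎

**Proof of Lemma 2.** View the two KL balls in (2.3) as sets of densities. They are convex, closed and uniformly integrable relative to their centres, hence weakly compact in $L^1(\mathbb R)$. Their difference set is disjoint from the closed $L^1$ ball of radius $2a$. Hahn–Banach separation gives a measurable $f:\mathbb R\to[0,1]$ with
$$
\inf_{Q_1}\int f\,dQ_1-\sup_{Q_0}\int f\,dQ_0>a.
$$
By the Gibbs variational formula and Lagrange duality, the supremum is $\inf_{\lambda_0>0}\tau_0$ and the infimum is $\sup_{\lambda_1>0}\tau_1$. So $\tau_1-\tau_0>a$ for some $\lambda_0,\lambda_1$.

Put $A_0=\mathbb Ee^{\lambda_0f(G)}$ and $A_1=\mathbb Ee^{-\lambda_1f(\theta+G)}$. Since $\log x\le\log A+x/A-1$, the gap $\tau_1-\tau_0$ does not decrease if $f(z)$ is replaced by the minimizer over $t\in[0,1]$ of
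$$
\frac{\varphi(z)e^{\lambda_0t}}{\lambda_0A_0}+\frac{\varphi(z-\theta)e^{-\lambda_1t}}{\lambda_1A_1}.
$$
This minimizer is the projection of $\{\theta z-\theta^2/2+\log(A_0/A_1)\}/(\lambda_0+\lambda_1)$ onto $[0,1]$, which is a ramp. ∎

### S2. Proof of Theorem 4

For a natural parameter $\vartheta\in\mathcal J$, (A1) shows that $\epsilon=y-b'(\vartheta)$ satisfies $\mathbb Ee^{|\epsilon|}\le2e^{K/2}$. Hence $|\mathbb Ee^{z\epsilon}-1|\le1/2$ for complex $|z|\le c$. The identity
$$
b(\vartheta+z)=b(\vartheta)+zb'(\vartheta)+\log\mathbb Ee^{z\epsilon}
$$
extends $b$ analytically. By Cauchy's estimates, its third and fourth derivatives are bounded within a fixed complex distance of $\mathcal J$. In particular, $\bar b''$ is bounded, positive and Lipschitz.

Put
$$
\mathcal K=\{\Delta:\|\Delta\|_1\le4\sqrt{s_0}\|\Delta\|_2\},\qquad \tilde\Delta=\tilde\beta-\beta^*,\qquad r_0=C_1\sqrt{s_0L/(\eta n)},
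$$
where $C_1$ is a large constant.

**Lemma S1.** *With probability tending to one, the following hold on every machine.*

1. *$\tilde\Delta\in\mathcal K$, $\|\tilde\Delta\|_2\le r_0$ and $n_1^{-1}\sum_i(x_i^\top\tilde\Delta)^4\le Cr_0^4$. Also, $\Delta^\top\hat\Sigma\Delta\le C\|\Delta\|_2^2$ for all $\Delta\in\mathcal K$.*
2. *Program (2.1) is feasible, $c\le\sigma_j^2\le\{1+o(1)\}\nu$, and $|\omega_{ij}|\le C\sqrt{L/n}$. For each set $D$ of columns, the matrix $(\omega_{ij})_{i\le n_1,\,j\in D}$ has squared operator norm at most $C(1+\mu|D|)$.*

*Proof.* Each event below fails with probability $O(e^{-2L})$, so a union bound covers all machines.

By (A2), there is a constant $B$ such that, for unit $z$ and $\|\beta\|_2\le K+1$,
$$
\mathbb E\big[1\{|x^\top\beta|\le B\}\min\{(x^\top z)^2,B^2\}\big]\ge1/(2K).\tag{S.3}
$$
Thus $I(\beta)=\mathbb E\{\bar b''(x^\top\beta)xx^\top\}$ has eigenvalues in $[c,C]$ for such $\beta$. It is also Lipschitz in $\beta$ in operator norm.

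The Lasso bound follows the argument of Negahban et al. (2012). Let $\lambda=C_0\sqrt{L/n_0}$. In the first subsample, the covariate entries are at most $C\sqrt L$ and the column norms are at most $C\sqrt{n_0}$. Conditional on these covariates, Bernstein's inequality bounds the sup norm of the score at $\beta^*$ by $\lambda/2$.

By bounded differences, symmetrization and contraction, the empirical version of (S.3) at $\beta^*$ is at least
$$
1/(2K)-C\sqrt{s_0L/n_0}\ge1/(4K),
$$
uniformly over unit $z\in\mathcal K$. Moreover, $\bar b(t+d)-\bar b(t)-\bar b'(t)d\ge c\min(d^2,1)$ for $|t|\le B$.

Suppose that the Lasso objective at $\beta^*+\Delta$ is at most its value at $\beta^*$. Convexity and the score bound give $\Delta\in\mathcal K$. If also $\|\Delta\|_2\le1/B$, the preceding bounds give $c\|\Delta\|_2^2\le\frac32\lambda\sqrt{s_0}\|\Delta\|_2$, so $\|\Delta\|_2\le r_0=o(1)$. The set of such $\Delta$ is convex and contains zero, so it has no element of norm above $1/B$. This proves the first two claims.

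Now condition on the first subsample. Let $W^\circ=I(\tilde\beta)^{-1}$ and $\Sigma=\mathbb Exx^\top$. Bernstein's inequality bounds every entry of
$$
\hat\Sigma-\Sigma,\qquad HW^\circ-\mathrm{Id},\qquad W^\circ(\hat\Sigma-\Sigma)W^\circ,\qquad W^\circ HW^\circ-W^\circ
$$
by $\mu$. Sub-Gaussian tails give $\|XW^\circ\|_{\max}\le C_0\sqrt L$. Hence $W^\circ$ is feasible with $E=W^\circ(\hat\Sigma-\Sigma)W^\circ$, and its objective value is at most $\nu+Cr_0+\mu$.

Cauchy–Schwarz gives $(1-\mu)^2\le H_{jj}\,w_j^\top Hw_j$, so $\sigma_j^2\ge c$. The claims about $\omega_{ij}$ follow from the constraints in (2.1). On $\mathcal K$ we have $\Delta^\top\hat\Sigma\Delta\le(C+16s_0\mu)\|\Delta\|_2^2$, and $s_0\mu\to0$. Finally, truncate $x_i^\top\tilde\Delta/r_0$ at $C\sqrt L$. Hoeffding's inequality bounds the deviation of its empirical fourth moment by $CL^{5/2}/\sqrt n=o(1)$. ∎

We work conditionally on $\mathcal F$, on the event of Lemma S1, and omit $k,j$ where possible. Call $\beta$ *admissible* if $\Delta=\beta-\beta^*\in\mathcal K$ and $\|\Delta\|_2\le r_0$. For admissible $\beta$, Cauchy–Schwarz gives $\sum_i|\omega_i||x_i^\top\Delta|\le C\sqrt n\|\Delta\|_2$. Therefore
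$$
|\varsigma(\beta)^2-\varsigma(\beta^*)^2|\le C\sqrt L\,\|\Delta\|_2\le C\eta^{7/2}.\tag{S.4}
$$
Since $\varsigma(\tilde\beta)=\eta$, all admissible $\beta$ have $\varsigma(\beta)\ge\eta/2$.

**Lemma S2.** *Uniformly over admissible $\beta$, the function $h_\beta$ is bounded by $C\eta$ and is $C\eta$-Lipschitz. Moreover, $\|h_\beta-h_{\beta^*}\|_\infty\le C(\|\Delta\|_2+e^{-L})$.*

*Proof.* Let $Y$ be the variable in (2.2), and let $g_\beta$ be its density. For complex $|w|\le C\sqrt L/\eta$, we have $\max_i|\omega_iw|\to0$. Taylor's formula gives $\mathbb Ee^{wY}=\exp\{w^2/2+D_\beta(w)\}$, where
$$
|D_\beta(w)|\le C|w|^3\sum_i|\omega_i|^3\le \frac{CL^2}{\eta^3\sqrt n}\le C\eta,
$$
$$
|D_\beta(w)-D_{\beta^*}(w)|\le C|w|^3\sum_i|\omega_i|^3|x_i^\top\Delta|\le\frac{CL^{5/2}}{\eta^3\sqrt n}\|\Delta\|_2\le C\|\Delta\|_2.
$$

For $|z|\le2R$, invert the transform along the line $\operatorname{Re}w=z$, as in the saddlepoint method. The Gaussian component of $Y$ gives
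$$
|\mathbb Ee^{(z+\mathrm it)Y}|\le e^{-\eta^2t^2/8}\,\mathbb Ee^{zY}\le2e^{z^2/2-\eta^2t^2/8}.
$$
So the range $|t|>4\sqrt L/\eta$ contributes $O(e^{-2L}/\eta)=O(e^{-L})$ to $g_\beta(z)/\varphi(z)$, and
$$
\frac{g_\beta(z)}{\varphi(z)}=\int_{|t|\le4\sqrt L/\eta}\varphi(t)e^{D_\beta(z+\mathrm it)}\,dt+O(e^{-L}).
$$
Consequently, on $[-2R,2R]$,
$$
g_\beta/\varphi=1+O(\eta),\qquad |g_\beta-g_{\beta^*}|/\varphi\le C(\|\Delta\|_2+e^{-L}).
$$

Chernoff's bound gives $\mathbb P(|Y|>2R)\le4e^{-2R^2}\le e^{-L}\Phi(-R)$. Integrating over the nearer tail, we obtain, for $|z|\le R$,
$$
|F_\beta(z)-\Phi(z)|\le C\eta\,\Phi(-|z|),\qquad |F_\beta(z)-F_{\beta^*}(z)|\le C(\|\Delta\|_2+e^{-L})\Phi(-|z|).
$$
The function $\varphi\circ\Phi^{-1}$ is concave and nonnegative. Hence $(\Phi^{-1})'\le2/\varphi(z)$ within distance $\Phi(-|z|)/2$ of $\Phi(z)$. Mills' inequality now gives $|h_\beta(z)|\le C\eta/(1+|z|)$ and the bound on $h_\beta-h_{\beta^*}$. Finally, for $|z|<R$,
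$$
1+h_\beta'(z)=\frac{g_\beta(z)}{\varphi\{z+h_\beta(z)\}}=1+O(\eta).
$$
Extension by constants preserves all three bounds. ∎

**Proof of Theorem 4.** On every machine, including those later corrupted, use the original data to define
$$
Y_j=\sum_i\omega_{ij}\{y_i-b'(x_i^\top\beta^*)\}+\varsigma_j(\beta^*)\xi_j,\qquad G_j=\Phi^{-1}\{F_{j,\beta^*}(Y_j)\}.
$$
These $G_{kj}$ have the stated conditional distribution. With probability tending to one, all $|Y_{kj}|$ and $|\xi_{kj}|$ are at most $R$. On this event,
$$
G_j=Y_j+h_{j,\beta^*}(Y_j)=Y_j+O(\eta).\tag{S.5}
$$

*One round.* For admissible $\beta$, put $d=\sqrt{n_1}\Delta_j/\sigma_j$ and write $S_j=Y_j-d+\zeta$. The first constraint in (2.1), the Lipschitz property of $\bar b''$, and (S.4) give
$$
|\zeta|\le C\sqrt n\Big\{\mu\|\Delta\|_1+\frac1{n_1}\sum_i|x_i^\top w_j|\big(|x_i^\top\tilde\Delta|+|x_i^\top\Delta|\big)|x_i^\top\Delta|\Big\}+\frac{CL\|\Delta\|_2}\eta.\tag{S.6}
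$$
The remainder $\mathcal R_j(\beta)=U_j(\beta)-\sqrt{n_1}\beta_j^*/\sigma_j-G_j$ equals $\zeta+h_\beta(Y_j-d+\zeta)-h_{\beta^*}(Y_j)$. By Lemma S2,
$$
|\mathcal R_j(\beta)|\le2|\zeta|+C\eta\min(1,|d|)+C(\|\Delta\|_2+e^{-L}).
$$

At $\beta=\tilde\beta$, Cauchy–Schwarz and the fourth-moment bound show that the average in (S.6) is at most $Cr_0^2$. Thus
$$
|\zeta|\le \frac{Cs_0L}{\eta\sqrt n}+\frac{CLr_0}\eta\le C\eta,\qquad |\mathcal R_j(\tilde\beta)|\le C\eta.
$$
This proves the theorem when $\alpha\ge1/4$.

If $\beta$ is admissible and $s_0$-sparse, the second constraint in (2.1) bounds that average by $C\sqrt L\,r_0\|\Delta\|_2$. Using $\|\Delta\|_1\le2s_0\|\Delta\|_\infty$ and $\|\Delta\|_2\le\sqrt{2s_0}\|\Delta\|_\infty$, we obtain
$$
|\mathcal R_j(\beta)|\le C\eta\sqrt n\,\|\Delta\|_\infty+Ce^{-L}.\tag{S.7}
$$
This holds for all such $\beta$ simultaneously, so it applies to iterates influenced by the adversary.

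*Iteration.* Let $\alpha<1/4$, $u_0=(\log p)/m$ and $\kappa_0=\alpha+\sqrt{u_0}$. With probability tending to one, for every $j$ and each sign, fewer than $m/2-q$ of the $\pm G_{kj}$ exceed $C\kappa_0$. If $\sqrt{u_0}\le1/16$, this is Hoeffding's inequality at the level $\Phi^{-1}(1/2+\alpha+2\sqrt{u_0})$. Otherwise it follows from the chi-square bound $\max_j\sum_kG_{kj}^2\le C\log p$.

Let $e_t$ be the largest absolute remainder among honest reports after $t$ iterations, so that $e_0\le C\eta$. Each coordinatewise median is within $C(\kappa_0+e_t)/\sqrt n$ of $\beta_j^*$. Keeping the $s_0$ largest entries at most doubles this bound, because an active entry is dropped only if an inactive entry at least as large is kept.

As long as $e_t\le\kappa_0+1$, the new iterate has $\|\Delta\|_2\le C\sqrt{s_0L/n}\le r_0$ and is admissible. Since $e^{-L}\le\eta\kappa_0$, (S.7) gives $e_{t+1}\le C\eta(\kappa_0+e_t)$. By induction, $e_T\le C\eta(\kappa_0+\eta^{T/2})$. Our choice of $T$ gives $\eta^{T/2}\le m^{-1/2}\le\kappa_0$. ∎

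### S3. Proofs of Theorems 1 and 2

In both theorems $\log p'\asymp\log p$. By Lemma 1(1), the error in Theorem 4 is $o(\Theta)$. Write $\iota_j=\operatorname{sign}(\beta_j^*)$. The signal condition and monotonicity of $f$ give, for all honest $k$,
$$
\psi(\pm U_{kj})\le f(\pm G_{kj})\quad(j\notin\mathcal A^*),\qquad
\psi(\iota_jU_{kj})\ge f(\theta+\iota_jG_{kj})\quad(j\in\mathcal A^*).\tag{S.8}
$$
Chernoff's bound and the calibration give
$$
\mathbb P\Big\{\sum_{k=1}^mf(\pm G_{kj})>m\tau_0\Big\}\le(p')^{-1-\delta},\qquad
\mathbb P\Big\{\sum_{k=1}^mf(\theta+\iota_jG_{kj})<m\tau_1\Big\}\le\frac{(p')^{-\delta}}{s_0}.\tag{S.9}
$$
With probability tending to one, the second event occurs for no active $j$.

**Proof of Theorem 2.** Since $p'=p$, with probability tending to one the first event in (S.9) occurs for no $j$. Changing $q$ terms in $[0,1]$ changes an average by at most $\alpha$. By (S.8), every inactive statistic is at most $\tau_0+\alpha$. Every active statistic is at least $\tau_1-\alpha$, which exceeds $\tau_0+\alpha$ by (2.4). ∎

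For Theorem 1, we need almost all rows to look Gaussian on every large set of columns, including sets chosen by the adversary. Recall that now $u\to0$.

**Lemma S3.** *Under the assumptions of Theorem 1, there is a number $m_0=o(m\sqrt u)$ such that, with probability tending to one, every set $\mathcal C$ of more than $s/2$ columns satisfies*
$$
\#\{k:\mathrm{KS}(Y_{kj}:j\in\mathcal C)>\gamma/3\}\le m_0.
$$

*Proof.* Let $\ell=\lceil C_2\log(1/u)\rceil$, with $C_2$ chosen below. Then $\ell=O(\log m)$, so $\ell=O(L)$ and $\ell=o(s)$. Fix a machine, a set $D$ of $\ell$ columns, and a function $\chi:\mathbb R\to[0,1]$ with three bounded derivatives. Put $\Gamma(Y)=\sum_{j\in D}\{\chi(Y_j)-\mathbb E\chi(G)\}$.

Form $Y^\circ$ by replacing each residual $\epsilon_i=y_i-b'(x_i^\top\beta^*)$ by a centred Gaussian $\epsilon_i^\circ$ of the same variance. The coordinates of $Y^\circ$ are standard normal. By Lemma S1(2), their covariance matrix on $D$ has bounded operator norm. Gaussian concentration gives $\mathbb Ee^{\lambda\Gamma(Y^\circ)}\le e^{C\lambda^2\ell}$.

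We compare $Y$ with $Y^\circ$ by Lindeberg's replacement method. Let $\omega_i=(\omega_{ij})_{j\in D}$, so that $\|\omega_i\|_1\le C\ell\sqrt{L/n}\to0$. For $|\lambda|\le1$ and any $z\in\mathbb R^D$, the function $\Psi(t)=e^{\lambda\Gamma(z+t\omega_i)}$ satisfies
$$
|\Psi'''(t)|\le C\|\omega_i\|_1^3e^{|t|/2}\Psi(0),\qquad \Psi(t)\ge e^{-|t|/2}\Psi(0).
$$
The first two moments of $\epsilon_i$ and $\epsilon_i^\circ$ agree, so
$$
\mathbb E\Psi(\epsilon_i)\le(1+C\|\omega_i\|_1^3)\,\mathbb E\Psi(\epsilon_i^\circ).
$$
Also, $\sum_i\|\omega_i\|_1^3\le C\ell^3\sqrt{L/n}=o(\ell)$. Replacing the residuals one at a time yields $\mathbb Ee^{\lambda\Gamma(Y)}\le e^{C\lambda^2\ell+o(\ell)}$.

A fixed finite family of smoothed step functions $\chi$ controls KS to any fixed accuracy. Chernoff's bound therefore gives
$$
\mathbb P\{\mathrm{KS}(Y_{kj}:j\in D)>\gamma/6\}\le Ce^{-c\ell}\le u
$$
when $C_2$ is large. The rows are independent. A binomial tail bound and a union bound over at most $p^\ell$ sets show that, with probability tending to one, every $D$ has at most $2mu+2\ell\log p$ such rows.

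The empirical distribution on $\mathcal C$ is the average of those on its subsets of size $\ell$. If a row has KS above $\gamma/3$ on $\mathcal C$, it must have KS above $\gamma/6$ on at least a fraction $\gamma/6$ of these subsets. Double counting proves the claim with
$$
m_0=(6/\gamma)(2mu+2\ell\log p)=O\{mu\log(1/u)\}=o(m\sqrt u).\qquad∎
$$

**Proof of Theorem 1.** We treat the positive sign; the negative sign is symmetric. Let $\mathcal E$ consist of $\mathcal A^*$ and all $j$ with $\sum_kf(G_{kj})>m\tau_0$. By (S.9), $\mathbb E|\mathcal E|\le s_0+s(p/s)^{-\delta}$. So $|\mathcal E|=o(s)$ with probability tending to one.

Consider a pass of Algorithm 2 with $|\mathcal C|>s/2$, where $\mathcal C=\mathcal C_+$. Call the at most $m_0$ rows counted in Lemma S3 *atypical*. By (S.5), every other row has $\mathrm{KS}(G_{kj}:j\in\mathcal C)\le\gamma/2$.

*Few honest machines are removed.* For honest $k$, we have $U_{kj}=G_{kj}+o(1)$ outside $\mathcal A^*$, and $\mathcal A^*$ occupies a vanishing fraction of $\mathcal C$. Thus an honest machine is removed only if its row is atypical. The pass removes at most $m_0$ honest machines.

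*Many Byzantine machines are removed.* For $j\in\mathcal C\setminus\mathcal E$, (S.8) and $0\le\psi\le f$ give
$$
m(\tau_0+\delta\kappa)<\sum_{k\in\mathcal M}\psi(U_{kj})\le m\tau_0+\sum_{k\in\mathcal M\cap\mathcal B}\{f(U_{kj})-f(G_{kj})\}.
$$
Average this inequality over $j\in\mathcal C\setminus\mathcal E$. Since $f$ is monotone with values in $[0,1]$, its empirical mean differs from $\mathbb Ef(G)$ by at most KS. So a machine in $\mathcal M\cap\mathcal B$ that is neither removed in this pass nor atypical contributes at most $\gamma+\gamma/2+o(1)\le2\gamma$. Any other machine contributes at most one.

Recall that $\gamma=\delta/8$, $q\le m\kappa$ and $m_0=o(m\kappa)$. The number of Byzantine machines removed in the pass is therefore at least
$$
m\delta\kappa-2\gamma q-m_0\ge m\delta\kappa/2>0.
$$

*Conclusion.* Every such pass removes a machine, so the algorithm never resets $\mathcal C$ to the empty set. There are at most $2/\delta$ such passes, and together they remove at most $2m_0/\delta\le m\delta\kappa$ honest machines. If $\beta_j^*>0$, then (S.8), (S.9) and (2.4) show that, at every pass,
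$$
\sum_{k\in\mathcal M}\psi(U_{kj})\ge m\tau_1-q-m\delta\kappa>m(\tau_0+\delta\kappa).
$$
Hence $j$ belongs to the final set $\mathcal C_+$, which has at most $s/2$ elements. ∎

### S4. Proof of Theorem 3

Take $(a,p')=(\alpha,p/s)$ in part (1) and $(a,p')=(2\alpha,p)$ in part (2). Define $u,v,\Theta$ as in Section 2.2, but now put $\theta=(1-\varepsilon/2)\Theta$. Let $d=am$, which is $q$ or $2q$.

It suffices to argue along subsequences. We distinguish Case I, where $a/\sqrt u\to0$, from Case II, where $a\ge c\sqrt u$. In Case II, $d\to\infty$ and $\theta=O(a)$.

**Lemma S4.** *There are laws $\bar Q_0,\bar Q_1$ on $\mathbb R^m$, with likelihood ratios $\Lambda_0=d\bar Q_0/dP_0^{\otimes m}$ and $\Lambda_1=d\bar Q_1/dP_\theta^{\otimes m}$, that have the following properties.*

1. *They can be coupled so that, with probability tending to one, they differ in at most $d$ entries in Case I and at most $(1-c)d$ entries in Case II.*
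2. *$\bar Q_0\{\Lambda_0>(p')^{1-c}\}\to0$.*
3. *Along subsequences, either $\Lambda_1\equiv1$, or $s_0\to\infty$ and $\bar Q_1\{\Lambda_1>s_0^{1-c}\}\to0$.*

*Proof.* In Case I, Lemma 1(2) gives
$$
\theta\sqrt{m-d}\le(1-\varepsilon/3)\big(\sqrt{2\log p'}+\sqrt{2\log s_0}\big).
$$
Let $t=\min\{\theta,(1-\varepsilon/6)\sqrt{2\log p'/(m-d)}\}$, and take
$$
\bar Q_0=P_t^{\otimes(m-d)}\otimes P_0^{\otimes d},\qquad \bar Q_1=P_t^{\otimes(m-d)}\otimes P_\theta^{\otimes d}.
$$
Property 1 is immediate. If $t=\theta$, then $\Lambda_1\equiv1$. Otherwise
$$
0<(\theta-t)\sqrt{m-d}\le(1-\varepsilon/3)\sqrt{2\log s_0}-(\varepsilon/6)\sqrt{2\log p'},
$$
which forces $s_0\to\infty$. The two log likelihood ratios are Gaussian, with means $(m-d)t^2/2$ and $(m-d)(\theta-t)^2/2$ and variances twice their means. Properties 2 and 3 follow.

In Case II, Lemma 1(3) gives a constant $\delta>0$ and a pair $Q_0,Q_1$ that is feasible at $\theta$ for the triple $((1-4\delta)a,(1-\delta)u,(v-\delta u)_+)$.

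We first bound their likelihood ratios. Let $Q$ be either law, let $P$ be its Gaussian reference, and put $g=dQ/dP$. For a large constant $M$, the identity $\mathrm{KL}(Q\|P)=\int(g\log g-g+1)\,dP$ gives
$$
w:=Q(g>M)\le\frac{\mathrm{KL}(Q\|P)}{\log M-1}\le\delta a,
$$
because $u,v=O(a^2)$. Replace $Q$ by $Q|_{\{g\le M\}}+wP$. By convexity, the new divergence is at most
$$
\mathrm{KL}(Q\|P)-w\log M-(1-w)\log(1-w)\le\mathrm{KL}(Q\|P).
$$
The new pair has TV distance at most $(1-2\delta)a$ and likelihood ratios at most $M+1$.

Let $\bar Q_0,\bar Q_1$ be the $m$-fold products of the new laws. Coordinatewise maximal coupling proves property 1. On $[0,M+1]$ we have $g\log^2g\le C(g\log g-g+1)$, so each log likelihood ratio has variance at most $C$ times its mean. The means are at most $(1-\delta)\log p'$ and $(\log s_0-\delta\log p')_+$. Since $\log s_0=O(\log p')$, Chebyshev's inequality proves properties 2 and 3. ∎

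**Step 1: embedding a Gaussian array in the GLM.** We use the classical link between discriminant analysis and regression. Let $\Pi$ be the response law at natural parameter zero, and put $\bar y=y-b'(0)$. By (A1) with $\mathcal J=\mathbb R$, $\bar y$ is sub-Gaussian under $\Pi$.

For a set $\mathcal S$ of at most $s_0$ indices, let $\beta=\beta_\circ1_{\mathcal S}$, where $\beta_\circ=(1-3\varepsilon/4)\Theta/\sqrt{nb''(0)}$. Then $\|\beta\|_2^2=O(s_0L/n)\to0$. Draw $y$ from the law proportional to $e^{\|\beta\|_2^2\bar y^2/2}\,\Pi(dy)$, and then draw $x\sim\mathcal N(\bar y\beta,\mathrm{Id})$.

The joint density relative to $\Pi\otimes\mathcal N(0,\mathrm{Id})$ is proportional to $e^{\bar yx^\top\beta}$. So $y$ given $x$ follows the GLM with coefficient $\beta$. Since $\|\beta\|_2\to0$, (A2) holds for large $n$, and the information matrix tends to $b''(0)\,\mathrm{Id}$ in operator norm. Hence $\beta_\circ\ge(1-\varepsilon)\Theta\sqrt{\nu/n}$ for large $n$, as required.

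Let $\bar y_k\in\mathbb R^n$ collect the values of $\bar y$ on machine $k$. By Bernstein's inequality, $\varrho_k=\beta_\circ\|\bar y_k\|_2/\theta\le1$ for all $k$, with probability tending to one. Let $Z$ be an $m\times p$ array with independent entries $Z_{kj}\sim\mathcal N(\theta1\{j\in\mathcal S\},1)$, independent of the responses.

On this event, generate column $j$ of the design on machine $k$ as follows. Its component along $\bar y_k$ is $\varrho_kZ_{kj}$ plus independent $\mathcal N(0,1-\varrho_k^2)$ noise. Its orthogonal components are independent standard normal variables. Thus the data on machine $k$ are generated from its responses and row $k$ of $Z$, by a rule that does not involve $\mathcal S$. The law of the responses depends only on $|\mathcal S|$.

**Step 2: planting one column.** Suppose that one of $M$ independent draws from $P$, chosen uniformly, is replaced by a draw from $Q$, and let $\Lambda=dQ/dP$. For every $t>0$, the joint law changes in TV by at most
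$$
Q(\Lambda>t)+\sqrt{t/M}.\tag{S.10}
$$
Indeed, the joint likelihood ratio is the average of $M$ copies of $\Lambda$. Truncate each at $t$. The discarded part has mean $Q(\Lambda>t)$, and the truncated average has variance at most $t/M$.

Choose $\mathcal S_0$ uniformly among sets of size $s_0-1$, choose $J$ uniformly outside it, and put $\mathcal S_1=\mathcal S_0\cup\{J\}$. Construct arrays $Z^0,Z^1$ that share all columns except $J$. The shared columns have law $P_\theta^{\otimes m}$ on $\mathcal S_0$ and $P_0^{\otimes m}$ elsewhere. Draw the two versions of column $J$ from the coupling of $\bar Q_0$ and $\bar Q_1$.

By (S.10) and Lemma S4, $(\mathcal S_1,Z^1)$ is within $o(1)$ in TV of the Gaussian model with a uniform support of size $s_0$. Likewise, $(\mathcal S_0,Z^0)$ is within $o(1)$ of the model with a uniform support of size $s_0-1$.

In the attacks below, the adversary samples the rest of the coupling given the true support and data. Corrupted machines follow the protocol on their substituted data. If the budget would be exceeded, the adversary does nothing.

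**Step 3: containment.** Let the true support be $\mathcal S_1$. With probability tending to one, the adversary can change $Z^1$ into $Z^0$ by altering at most $d=q$ machines. The output then depends only on $Z^0$ and on randomness independent of $(\mathcal S_0,J,Z^0)$.

Given $\mathcal S_0$, the pair $(J,Z^0)$ has density $\Lambda_0(Z^0_{\cdot J})$ relative to a law under which $J$ is uniform and independent of $Z^0$. Therefore
$$
\mathbb P(J\in\hat{\mathcal A})\le\bar Q_0\{\Lambda_0>(p/s)^{1-c}\}+\frac{(p/s)^{1-c}\,s}{p-s_0+1}+o(1)\to0.
$$
Some fixed support has success probability no larger than this average. This proves part (1).

**Step 4: exact recovery.** The response laws for support sizes $s_0-1$ and $s_0$ belong to a regular exponential family with sufficient statistic $\bar y^2/2$. Their parameters are near zero and differ by $\beta_\circ^2$, so their KL divergence is $O(\beta_\circ^4)$.

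In Case I, the two full response samples have TV distance $O(\sqrt N\beta_\circ^2)=O(\log p/\sqrt N)\to0$. In Case II, couple the responses machine by machine. The expected number of machines on which they differ is $O(m\sqrt n\,\beta_\circ^2)=O(ma^2/\sqrt n)=o(d)$.

Use the same auxiliary noise in Step 1 for both models. In either case, with probability tending to one, the two data sets differ on at most $d=2q$ machines. Form a third data set by taking at most $q$ of these machines from one data set and the rest, again at most $q$, from the other. The adversary can produce it from either one.

The output on this third data set cannot equal both $\mathcal S_0$ and $\mathcal S_1$. Hence the two average success probabilities sum to at most $1+o(1)$, which proves part (2). ∎

## References

Bakry, D., Gentil, I. & Ledoux, M. (2014), *Analysis and Geometry of Markov Diffusion Operators*, Springer.

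Battey, H., Fan, J., Liu, H., Lu, J. & Zhu, Z. (2018), 'Distributed testing and estimation under sparse high dimensional models', *The Annals of Statistics* **46**, 1352–1382.

Beran, R. (1987), 'Prepivoting to reduce level error of confidence sets', *Biometrika* **74**, 457–468.

Boucheron, S., Lugosi, G. & Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Butucea, C., Ndaoud, M., Stepanova, N. A. & Tsybakov, A. B. (2018), 'Variable selection with Hamming loss', *The Annals of Statistics* **46**, 1837–1875.

Charikar, M., Steinhardt, J. & Valiant, G. (2017), Learning from untrusted data, *in* 'Symposium on Theory of Computing'.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. & Stewart, A. (2016), Robust estimators in high dimensions without the computational intractability, *in* 'Symposium on Foundations of Computer Science'.

Gül, G. & Zoubir, A. M. (2017), 'Minimax robust hypothesis testing', *IEEE Transactions on Information Theory* **63**, 5572–5587.

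Huber, P. J. (1965), 'A robust version of the probability ratio test', *The Annals of Mathematical Statistics* **36**, 1753–1758.

Javanmard, A. & Montanari, A. (2014), 'Confidence intervals and hypothesis testing for high-dimensional regression', *Journal of Machine Learning Research* **15**, 2869–2909.

Jordan, M. I., Lee, J. D. & Yang, Y. (2019), 'Communication-efficient distributed statistical inference', *Journal of the American Statistical Association* **114**, 668–681.

Lan, J., Lin, H. & Wang, X. (2024), 'Minimax and communication-efficient distributed best subset selection with oracle property', arXiv:2408.17276.

Lee, J. D., Liu, Q., Sun, Y. & Taylor, J. E. (2017), 'Communication-efficient sparse regression', *Journal of Machine Learning Research* **18**(5), 1–30.

Lin, H., Xiao, X., Guo, C., Liu, Y., Tong, T. & Zhang, R. (in press), 'Generalized linear models in distributed environments: a framework for optimal subset selection', *Statistica Sinica*, doi:10.5705/ss.202025.0189.

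Managoli, M. A., Sahasranand, K. R. & Prabhakaran, V. M. (2025), 'Robust hypothesis testing with abstention', arXiv:2501.12938.

Minsker, S. & Strawn, N. (2017), 'Distributed statistical estimation and rates of convergence in normal approximation', arXiv:1704.02658.

Negahban, S., Ravikumar, P., Wainwright, M. J. & Yu, B. (2012), 'A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers', *Statistical Science* **27**, 538–557.

Tu, J., Liu, W. & Mao, X. (2023), 'Byzantine-robust distributed sparse learning for M-estimation', *Machine Learning* **112**.

Wang, Y., Sun, Y., Li, B. & Li, K. (2026), 'Byzantine-robust distributed sparse softmax regression', arXiv:2611.09110.

Wang, Y., Zhang, L. & Li, K. (2026), 'Byzantine-robust distributed sparse learning revisited', arXiv:2605.13283.

Wu, X. & Shi, J. Q. (2026), 'Heterogeneity-calibrated Byzantine-robust distributed composite quantile regression', arXiv:2609.19701.

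Yin, D., Chen, Y., Ramchandran, K. & Bartlett, P. (2018), Byzantine-robust distributed learning: towards optimal statistical rates, *in* 'International Conference on Machine Learning'.

Zhu, J., Zhu, J., Tang, B., Chen, X., Lin, H. & Wang, X. (2023), 'Best-subset selection in generalized linear models: a fast and consistent algorithm via splicing technique', arXiv:2308.00251.
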